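# An Anderson transition for the eigenvectors of weakly confined invariant Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvectors of an invariant matrix model are uniformly distributed. It has long been conjectured that, under log-squared confinement, an infinitesimal symmetry breaking term makes them multifractal. We determine what they become for complex Hermitian models with potential $a(\ln|\lambda|)^p$, $p>1$. The perturbation is a source of relative strength $\varepsilon$, linear in $\ln_+|M|$ and with equally spaced eigenvalues. For every fixed $0<\varepsilon\le 1/8$, a typical eigenvector has the multifractal spectrum of the Rosenzweig-Porter ensemble with exponent $\gamma=p/(p-1)$. It is a fractal of dimension $(p-2)/(p-1)$ for $p>2$, it occupies of order $1/\varepsilon$ sites at $p=2$, and it sits on a single site for $p<2$. The exponents do not depend on $\varepsilon$, so they survive the removal of the source. For $p>2$, under a sharper hypothesis on the potential, we also find the limit law of the components: Porter-Thomas fluctuations around an explicit Breit-Wigner profile. Finally, no linear source of the same size can produce a smaller dimension.

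---

A broken symmetry is detected by applying a small field and removing it after the thermodynamic limit. For random matrices this procedure could turn a basis independent ensemble into a model of localization. The natural candidates are the Weakly Confined Matrix Models (WCMM) of Muttalib, Chen, Ismail and Nicopoulos [1]. Their potential grows like $\ln^2|\lambda|$ and their level statistics resemble those of a mobility edge.

Canali and Kravtsov [2] read these statistics as a sign of spontaneous symmetry breaking (SSB). Kravtsov and Muttalib [3] argued that an infinitesimal term, similar to that of [4], should reveal multifractal eigenvectors. Pato [5] found a breaking to $U(1)^N$ in a limiting regime. Franchini [6] proposed an SSB mechanism for multi-cut models, probed by a linear source and the Itzykson-Zuber integral. He singled out the eigenvectors of the WCMM as a route to a solvable model of the Anderson transition, and pursued this in [7]. Choi and Muttalib [8] studied the potentials $(\ln|\lambda|)^p$, whose level statistics pass from Poisson-like to Wigner-Dyson as $p$ grows. To our knowledge, no fractal dimension has been derived for any of these models.

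In this work we compute the whole multifractal spectrum, for every $p>1$ and for one explicit source. The answer is the phase diagram found by Kravtsov, Khaymovich, Cuevas and Amini [9] for the Rosenzweig-Porter (RP) ensemble, and the log-squared weight falls exactly on its localization transition. The eigenvectors of the RP ensemble are by now well understood [10-12], by methods that rest on independent matrix entries. Here there are no independent entries. We work instead with the Harish-Chandra-Itzykson-Zuber (HCIZ) measure [13], at couplings far stronger than those of its usual large $N$ limit [14].

## I. General Considerations

Let $\psi_1,\dots,\psi_N$ be the eigenvectors of a Hermitian matrix $M$, let $U$ be the matrix with these columns, and set
$$w_{jl}=|\psi_j(l)|^2,\qquad I_q(j)=\sum_l w_{jl}^{\,q}.$$
A *linear source* multiplies an invariant weight by $e^{\operatorname{Tr}BX}$, where $B$ is a fixed Hermitian matrix and $X=f(M)$ for a real function $f$. Given the eigenvalues $x_1\le\dots\le x_N$ of $X$, the matrix $U$ has the HCIZ law
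$$\mathcal I(x)^{-1}\,e^{\operatorname{Tr}(BUxU^\dagger)}\,dU .\tag{1}$$
We write $\langle\cdot\rangle$ for this average, $\tilde B=U^\dagger BU$, and $\operatorname{osc}$ for the diameter of a spectrum or of a set of numbers.

**Ward identities:** These are the usual Schwinger-Dyson equations on the group [14]. Let $B=\operatorname{diag}(b_l)$ and $l\ne m$. Let $\mathcal D$ be the derivation acting on every matrix $\Pi=UZU^\dagger$, with $Z$ fixed, by $\mathcal D\Pi=[E_{lm},\Pi]$, where $E_{lm}$ is a matrix unit. It is a complex combination of two generators of rotations, so
$$(b_l-b_m)\langle X_{ml}\Phi\rangle=-\langle\mathcal D\Phi\rangle\tag{2}$$
for smooth $\Phi$. Since $\mathcal D\Pi_{lm}=\Pi_{mm}-\Pi_{ll}$ and $\mathcal D\Pi_{ll}=\Pi_{ml}$, we get
$$(b_l-b_m)\langle|X_{lm}|^2\rangle=\langle X_{ll}-X_{mm}\rangle,\tag{3}$$
$$(b_l-b_m)\Big\langle X_{ml}\,\psi_j(l)\overline{\psi_j(m)}\,\frac{F(w_{jl})}{w_{jl}}\Big\rangle=\langle F(w_{jl})-w_{jm}F'(w_{jl})\rangle,\tag{4}$$
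for smooth $F$ with $F(0)=0$. The *dual* identities are obtained by replacing $(b,X,U)$ with $(x,\tilde B,U^\dagger)$.

**Rotations within a block:** Let $J$ be a set of $n\ge2$ indices. Condition on $U$ up to a rotation $\Omega\in SU(n)$ of the columns in $J$. This fixes the spectrum of the block $\tilde B_J$ and the masses $\mu_l=\sum_{k\in J}w_{kl}$, which satisfy $\mu_l\le1$ and $\sum_l\mu_l=n$. The matrix $\Omega$ again has an HCIZ law.

The Hessian of its log-density is bounded by $\operatorname{osc}(x_J)\operatorname{osc}(\tilde B_J)$, while $SU(n)$ has Ricci curvature $n/2$ in the Hilbert-Schmidt metric. Suppose that this product is at most $n/4$, or that $\Omega$ is Haar distributed. The Bakry-Émery criterion [15, Sec. 4.4] then gives
$$\mathbb E\,e^{t(F-\mathbb EF)}\le e^{2t^2/n}\qquad\text{for every real 1-Lipschitz }F(\Omega).\tag{5}$$

These tools already limit what any source can do.

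**Theorem 1.** *Let $B$ and the spectrum of $X$ be arbitrary, with $\|B\|\operatorname{Tr}|X|\le N^3/W_*$ for some $1\le W_*\le N$. Then in any basis, for all $s\ge1$ and with an absolute constant $C$,*
$$\frac1N\sum_{j,l}\big\langle w_{jl}\,\mathbf 1\{w_{jl}>s/W_*\}\big\rangle\le Cs^{-1/6}.$$

*Proof.* We may assume $s<W_*$. Put $n=\lceil W_*/\sqrt s\rceil\ge2$ and $\bar x=N^{-1}\operatorname{Tr}|X|$. Discard the at most $Ns^{-1/6}$ indices with $|x_j|>s^{1/6}\bar x$. Cut the others into blocks $J$ of $n$ consecutive indices, discarding the fewer than $n$ that remain.

Let $\alpha^2=s/4W_*$ and $m_J=\sum_{j\in J}\sum_l(|\psi_j(l)|-\alpha)_+^2\le n$. The function $\sqrt{m_J}$ is a distance to a polydisc, hence 1-Lipschitz in $\Omega$. The Haar mean of $m_J$ is at most that of $\alpha^{-2}\sum_{j\in J,l}w_{jl}^2$, hence at most $2/\alpha^2\le8n/\sqrt s$.

By the dual of (3), $q_j=\langle\tilde B_{jj}\rangle$ is nondecreasing in $j$. By Jensen's inequality, the mean relative entropy of the law of $\Omega$ with respect to Haar measure obeys
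$$S_J\le\sum_{j\in J}\Big(x_j-\frac1n\sum_{k\in J}x_k\Big)q_j\le n\operatorname{osc}(x_J)\operatorname{osc}(q_J).$$
The entropy inequality and (5) give $\langle\sqrt{m_J}\rangle\le(8n/\sqrt s)^{1/2}+(8S_J/n)^{1/2}$. Thus $\langle m_J\rangle\le\sqrt8\,(ns^{-1/4}+\sqrt{S_J})$. By Cauchy-Schwarz,
$$\sum_J\sqrt{S_J}\le(4ns^{1/6}\bar x\|B\|)^{1/2}\le\sqrt8\,Ns^{-1/6}.$$
It remains to note that $w\le4(\sqrt w-\alpha)^2$ when $w>4\alpha^2$. ∎

In a model whose action is of order $N^2$, with any number of cuts, a linear source of comparable size therefore leaves the weight on components of order at most $1/N$. Fractal eigenvectors require a larger action.

## II. SSB in weakly confined models

Fix $a>0$ and $p>1$, and put $v(x)=ax^p$ and $\gamma=p/(p-1)$. Write $\ln_+=\max(\ln,0)$. We assume that the potential is measurable and that
$$V(\lambda)=v(\ln_+|\lambda|)+O\big((1+\ln_+|\lambda|)^{(p-2)_+}\big),\tag{6}$$
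where the upper bound on $V$ is required only for $\lambda\ge1$. For $p=2$ this includes the weight of [1], after a rescaling of $\lambda$, and the log-normal weight on positive matrices.

**Symmetry Breaking Term:** We consider
$$P_\varepsilon(M)\propto e^{-\operatorname{Tr}V(M)+\operatorname{Tr}BX},\qquad X=\ln_+|M|,\qquad B=\varepsilon\operatorname{diag}(0,1,\dots,N-1),\tag{7}$$
and order the eigenvectors by increasing $|\lambda_j|$. Set
$$\beta=2+\varepsilon,\qquad c_j=\beta(j-1)+1,\qquad v'(\xi_j)=c_j,\qquad \ell_j=v''(\xi_j)/\beta .$$
We shall see that $x_j$ is close to $\xi_j$, so $\ell_j$ is the number of levels per unit of $\ln|\lambda|$. The relevant scales are
$$Y=N^{\gamma-1},\qquad\ell=N/Y=N^{2-\gamma},\qquad W=\ell/\varepsilon,\qquad W_j=\ell_j/\varepsilon .$$
For $j$ of order $N$ we have $\xi_j\asymp Y$ and $\ell_j\asymp\ell$. The action is of order $N^{1+\gamma}$, and $\|B\|\operatorname{Tr}X$ is of order $\varepsilon N^{1+\gamma}$. So $\varepsilon$ is the relative strength of the source.

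**Finite Size Analysis:** At $\varepsilon=0$ the eigenvectors are Haar distributed and $I_q\asymp N^{1-q}$. In the next two theorems, $j$ and $l$ are uniform in $\{1,\dots,N\}$, independent of each other and of $M$.

**Theorem 2.** *Assume (6), fix $0<\varepsilon\le1/8$, and let $N\to\infty$ in (7).*

*(a) For every $q>0$, in probability,*
$$-\frac{\ln I_q(j)}{\ln N}\to\tau(q)=\min\{(q-1)D,\ \gamma q-1\},\qquad D=\Big(\frac{p-2}{p-1}\Big)_+ .$$

*(b) Let $p\ge2$ and $q>1/2$. For every $\eta>0$ there is a constant $C$, independent of $\varepsilon$, such that*
$$\liminf_N\ \mathbb P\big(C^{-1}\le W^{q-1}I_q(j)\le C\big)\ge1-\eta .$$
*If instead $p<2$, then $w_{jj}\to1$ in probability.*

*(c) The variable $\varepsilon(l-j)(\xi_l-\xi_j)\,w_{jl}$ converges in law to an exponential of mean one.*

The function $\tau$ is the RP spectrum of [9], with $D=(2-\gamma)_+$. It does not depend on $\varepsilon$, so the limits $N\to\infty$ and $\varepsilon\to0$ do not commute. The inverse participation ratio $I_2$ tends to $0$ for $p>2$, is of order $\varepsilon$ at $p=2$, and tends to $1$ for $p<2$.

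For $p\ge2$, Theorem 1 shows that no linear source of size $\varepsilon N^{1+\gamma}$ can concentrate the eigenvectors on $o(W)$ sites. Thus $D$ is the smallest dimension that such a source can produce.

In the fractal phase we can identify the limit law of the large components.

**Theorem 3.** *Let $p>2$ and fix $0<\varepsilon\le1/8$. Suppose that $V$ is locally bounded on $\mathbb R$ and that $V(\lambda)=v(\ln|\lambda|)+o\big((\ln|\lambda|)^{p-2}\big)$ as $|\lambda|\to\infty$.*

*(a) For every real $t$, $\big(e^{-it(X-x_l)}\big)_{ll}\to e^{-\pi|t|/\varepsilon}$ in probability.*

*(b) For any deterministic sequence of integers $r=O(W)$, the variable*
$$w_{j,j+r}\Big/\frac{W_j}{r^2+\pi^2W_j^2}$$
*converges in law to an exponential of mean one.*

Both theorems are proved in the Methods.

## III. Discussion & Conclusions

With the source (7), the weakly confined models have a fractal phase, a critical point and a localized phase. The number $\ell$ of levels per unit of $\ln|\lambda|$ decides among them, since an eigenvector occupies about $\max(1,\ell/\varepsilon)$ sites. This is a quantitative link between eigenvalues and eigenvectors of the kind sought in [2,6].

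The log-squared weight is the critical point, as its level statistics suggested. Its multifractality, however, is of the strongest kind: $\tau(q)=\min\{0,2q-1\}$ for every $a$. For this source, the weak multifractality of critical banded matrices proposed in [3] does not occur.

Our results concern typical eigenvectors of complex Hermitian matrices. We have not treated the commutator term of [3,4], which is not a linear source and could select a different state. At $p=2$ we have found the order of the large components but not their limit law.

## Appendix: Methods

Throughout, $N$ is large. Constants $c,C$ may depend on $V$ and on the parameters $q,\kappa$, but not on $\varepsilon$.

### A. Methods: The eigenvalue gas

For equally spaced $b_l$, the HCIZ determinant [13] is of Vandermonde type:
$$\mathcal I(x)=\prod_{j<k}\frac{e^{\varepsilon x_k}-e^{\varepsilon x_j}}{\varepsilon(x_k-x_j)}=e^{\frac{\varepsilon(N-1)}2\sum x_j+\sum_{j<k}G(x_k-x_j)}=e^{\varepsilon\sum(j-1)x_j-A(x)}.\tag{8}$$
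Here
$$G(u)=\ln\frac{\sinh(\varepsilon u/2)}{\varepsilon u/2},\qquad g(u)=\frac{\varepsilon|u|}2-G(u),\qquad A(x)=\sum_{j<k}g(x_k-x_j).$$
We have $0\le G''\le\min(\varepsilon^2/12,u^{-2})$, $\int G''=\varepsilon$ and $g''=\varepsilon\delta_0-G''$. On $u>0$ the function $g$ is concave, with $0\le g'\le\min(\varepsilon/2,1/u)$.

Write $\lambda_j=\sigma_je^{y_j}$ with $\sigma_j=\pm1$ and $y_1<\dots<y_N$, so that $x_j=(y_j)_+$. The density of $(\sigma,y)$ is proportional to $e^{-\mathcal E}$, where
$$\mathcal E=Q+A+\mathcal R+\sum_j[V(\lambda_j)-v(x_j)],\qquad\mathcal R=-2\sum_{j<k}\ln\big(1-\sigma_j\sigma_ke^{y_j-y_k}\big),$$
$$Q=\sum_j\big[Q_j(x_j)+(2j-1)(y_j)_-\big],\qquad Q_j(x)=\int_{\xi_j}^x(v'(t)-c_j)\,dt .$$
By homogeneity of $v$,
$$Q_j(x)\ge c\,\ell_j(x-\xi_j)^2\ \ (0\le x\le2\xi_j),\qquad Q_j(x)\ge c\,x^p\ \ (x\ge2\xi_j).\tag{9}$$
For $p\ge2$ put $L=1$ and $K=N\ell$. For $p<2$ put $L=(\ln N)^{C_0}$, with $C_0$ large, and $K=NL$.

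**Lemma 1.** *Under (6), $\mathbb P(Q>C_1K)\le e^{-K}$ for some constant $C_1$.*

*Proof.* The main step is the bound
$$A(x)-A(\xi)\ge-Q/2-CK.\tag{10}$$

*Case $p\ge2$.* Let $\mathsf n(y)$ and $\mathsf n_0(y)$ count the $x_j$ and the $\xi_j$ below $y$, and let $\Theta=\mathsf n-\mathsf n_0$. Norms and scalar products are those of $L^2(\mathbb R)$. A point $y$ lies between $x_j$ and $\xi_j$ for exactly $|\Theta(y)|$ consecutive indices, whose $c_j$ lie on one side of $v'(y)$ with spacing $\beta$. Hence
$$Q\ge\int_0^\infty\Big[\frac\beta2|\Theta|(|\Theta|-1)+|\Theta|\,(v'-c_N)_+\Big]dy .\tag{11}$$
Splitting the integral at $2\xi_N$ gives $\|\Theta\|^2\le2Q+2\xi_N$. Integration by parts gives
$$A(x)-A(\xi)=-(\mathcal F,\Theta)-\tfrac12(\Theta,g''*\Theta),\qquad\mathcal F=g'*d\mathsf n_0 .\tag{12}$$
The last term is at least $-\varepsilon\|\Theta\|^2$. Since $g'$ is odd and decreases on $(0,\infty)$,
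$$|\widehat{g'}(\omega)|\le2\int_0^{\pi/|\omega|}g'(u)\sin(|\omega|u)\,du\le\frac C{1+|\omega|}.$$
The gaps of $\xi$ are at least $c/\ell$, so Plancherel's theorem yields $\|\mathcal F\|^2\le C\sum_{j,k}e^{-|\xi_j-\xi_k|}\le CK$. As $\varepsilon\le1/8$, the right side of (12) is at least $-\|\Theta\|^2/4-CK$. This proves (10).

*Case $p<2$.* Put $\phi_j=|x_j-\xi_j|$. For $j<k$ and $u=\xi_k-\xi_j$,
$$g(x_k-x_j)-g(u)\ge-C\ln N\,\frac{\phi_j+\phi_k}u .$$
Indeed, use $g'(t)\le1/t$ if $\phi_j+\phi_k\le u/2$, and $g(u)\le C\ln N$ otherwise. Moreover $u\ge c(k-j)/\ell_k$ and $\ell_k\le\ell_j\le C$. Summing,
$$A(x)-A(\xi)\ge-C\ln^2N\sum_j\ell_j\phi_j .$$
Now (9) and Young's inequality give (10).

*Conclusion.* We have $\mathcal R\ge-N$, because $-\ln(1-s)\ge s$ and $e^{-|u|}$ is positive definite. By (6) and (9), the last term of $\mathcal E$ is at least $-Q/4-CK$. Therefore $\mathcal E-A(\xi)\ge Q/4-CK$.

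For a lower bound on the partition function, take all $\sigma_j=1$ and let $y$ range over the box $|y_j-\xi_j|\le c/\max(1,\ell)$, with $c$ small. There $Q$, $\mathcal R$ and the last term of $\mathcal E$ are at most $CK$. The mean of $A$ over the box is at most $A(\xi)$, by concavity. Jensen's inequality gives $\sum_\sigma\int e^{-\mathcal E}\ge e^{-A(\xi)-CK}$. Finally $\sum_\sigma\int e^{-Q/8}\le e^{CK}$ by (9), and the lemma follows. ∎

From now on we condition on a spectrum with $Q\le C_1K$. Fix a small $\kappa>0$ and call $j$ a *bulk* index if $\kappa N\le j\le(1-\kappa)N$. Let $d_l$ be the distance between the projections of $x_l$ and $\xi_l$ onto $[\xi_{\lceil\kappa N/2\rceil},\xi_N]$. On this interval $v''\asymp\ell$, so $Q_l(x_l)\ge c\ell d_l^2$. Projection decreases distances, and therefore
$$\sum_ld_l^2\le CK/\ell,\qquad|x_l-x_j|\ge c|l-j|/\ell-d_l-d_j\quad(j\text{ bulk, all }l).\tag{13}$$
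Also $|x_j-\xi_j|=d_j=o(Y)$ for all but $o(N)$ bulk indices.

**Lemma 2.** *Under the hypotheses of Theorem 3, for uniform $j$ and every fixed $T$,*
$$\max_{|l-j|\le T\ell}\big|x_l-x_j-(l-j)/\ell_j\big|\to0\quad\text{in probability}.$$

*Proof.* We repeat the energy comparison with precision $o(K)$. Write $f\approx f'$ if $\|f-f'\|^2=o(K)$. Call $f$ *slow* if $f\approx\ell f_0(\cdot/Y)$ for a fixed $f_0\in L^2$. By dominated convergence, a bounded Fourier multiplier with limits at $0^\pm$ maps slow functions to slow functions. If both limits vanish, the image is $\approx0$.

On $y\ge0$, $\mathsf n_0$ differs from $\min(N,v'/\beta)$ by a bounded function supported in $[0,CY]$. The derivative of $\min(N,v'/\beta)$ is $\ell\rho(y/Y)$, where $\rho=v''/\beta$ on a fixed interval $(0,u_*)$ and $\rho=0$ outside. So $\mathcal F$ and $\Theta_*=\beta^{-1}\mathcal F\,\mathbf 1_{[0,\xi_N]}$ are slow, and $g''*\Theta_*\approx0$.

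By (11), $\int_{\xi_N+\delta Y}^\infty|\Theta|\le C_\delta\ell$ for each $\delta>0$. Together with $\|\Theta\|^2\le CK$, this gives $\int|\Theta|=o(K)$. It also gives $(\mathcal F,\Theta)=\beta(\Theta_*,\Theta)+o(K)$: beyond $\xi_N$, approximate $\mathcal F$ in $L^2$ by a function of size $O(\ell)$ supported beyond $\xi_N+\delta Y$. Completing the square in (11) and (12),
$$Q+A(x)\ge A(\xi)-\tfrac\beta2\|\Theta_*\|^2+\tfrac12\|\Theta-\Theta_*\|^2-o(K).$$

For $\mathcal R$, use $-\ln(1-s)\ge\sum_{i\le2m+1}s^i/i$. The odd powers contribute at least $-C_mN$, by positive definiteness. The even powers give the positive definite pair potential $\varrho(u)=\sum_{i\le m}e^{-2i|u|}/i$. Expand it as in (12), now with the counting function of the $y_j$. The discrepancy still has squared norm $O(K)$, since the half-line $y<0$ contributes $\sum_j(2j-1)(y_j)_-\le Q$. The quadratic term is nonnegative and $\varrho'*d\mathsf n_0\approx0$. Hence $\mathcal R\ge\sum_{j<k}\varrho(\xi_k-\xi_j)-o(K)$. Evaluating this Riemann sum and letting $m\to\infty$, we obtain
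$$\mathcal E\ge\mathcal E_*+\tfrac12\|\Theta-\Theta_*\|^2-o(K),\qquad\mathcal E_*=A(\xi)-\tfrac\beta2\|\Theta_*\|^2+\tfrac{\pi^2}{12}\sum_j\ell_j .$$
Here the last term of $\mathcal E$ is $o(K)$ by the hypothesis on $V$.

For a matching trial state, take alternating signs and $y_j=\xi_j+s(\xi_j/Y)+O(N^{-2})$, with $s\in C_c^\infty(0,u_*)$. Then $\Theta\approx-\ell(\rho s)(\cdot/Y)$, and $s$ can be chosen so that $\|\Theta-\Theta_*\|^2\le\delta K$. The counting behind (11) also gives $Q\le\frac\beta2\int|\Theta|(|\Theta|+1)$. The gaps are $1+o(1)$ times those of $\xi$, so
$$\mathcal R=-\sum_j\ell_j\int_0^\infty\ln(1-e^{-2u})\,du+o(K)=\tfrac{\pi^2}{12}\sum_j\ell_j+o(K).$$
Thus $\mathcal E\le\mathcal E_*+C\delta K$ on a set of volume $e^{-O(N\ln N)}$. The set $\{Q\le C_1K\}$ has volume $e^{O(N\ln N)}$, and $N\ln N=o(K)$. Since $\delta$ is arbitrary, $\Theta\approx\Theta_*$ in probability.

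It follows that $\Theta(\cdot+t)\approx\Theta$ for each fixed $t$. Hence
$$\mathsf n(y+t)-\mathsf n(y)=t\,v''(y)/\beta+o(\ell)$$
for all $y\in[0,\xi_N]$ outside a set of measure $o(Y)$. By monotonicity this holds uniformly for bounded $t$. All but $o(N)$ of the $\xi_j$ lie within distance one of such a $y$, and $x_j-\xi_j$ is tight by (13). Inverting $\mathsf n$ gives the claim. ∎

### B. Methods: Localization

Define
$$h_l=\sum_{m\ne l}\frac1{b_l-b_m},\qquad e_l=X_{ll}+h_l-x_l,\qquad(Hu)_l=\sum_{m\ne l}\frac{u_m}{l-m}.$$
Divide (4) by $b_l-b_m$, sum over $m\ne l$, and use $X\psi_j=x_j\psi_j$. With $w_j=(w_{jl})_l$, the result is
$$\big\langle(x_l-x_j+e_l)F(w_{jl})\big\rangle=\varepsilon^{-1}\big\langle F'(w_{jl})(Hw_j)_l\big\rangle.\tag{14}$$
The next lemma controls the errors $e_l$. Let $z_j=e^{\varepsilon x_j}$, let $\mathsf e_r$ be the elementary symmetric polynomials, and put $Z_m=\mathsf e_{N-m}(z)/(z_{m+1}\cdots z_N)\ge1$.

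**Lemma 3.** *For every spectrum $x$,*
$$\sum_l\langle e_l^2\rangle\le\frac{\pi^2N}{3\varepsilon^2}-\frac2\varepsilon\sum_{m<N}(x_{m+1}-x_m)\ln Z_m .$$

*Proof.* By continuity we may take the $x_j$ distinct. By (3), $\sum x_l^2=\operatorname{Tr}X^2=\sum\langle X_{ll}^2+2h_lX_{ll}\rangle$. So $\sum\langle(x_l+e_l)^2\rangle=\sum x_l^2+\sum h_l^2$. Since $\sum e_l=0$, summation by parts gives
$$\sum_l\langle e_l^2\rangle=\sum_lh_l^2-2\sum_m(x_{m+1}-x_m)T_m,\qquad T_m=\sum_{l>m}\langle e_l\rangle .$$
The terms of $\sum h_l^2$ with three distinct indices cancel, so $\sum h_l^2=\sum_{l\ne m}(b_l-b_m)^{-2}\le\pi^2N/3\varepsilon^2$.

By the HCIZ formula, $\langle e_l\rangle=\partial_{b_l}\ln\mathcal P$, where $\mathcal P=e^{-b\cdot x}\det(e^{b_lx_j})$. This $\mathcal P$ is the probability that independent Brownian motions, started at $x_l$ with drifts $b_l$, never meet [16]. Indeed it is bounded and harmonic for that process in the ordered chamber, vanishes on the walls, and tends to one when all gaps diverge.

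The no-collision event is jointly convex in the drifts and the driving paths. Prékopa's theorem [17], that marginals of log-concave functions are log-concave, then shows that $\ln\mathcal P$ is concave in $b$. (Apply it at finitely many times and pass to the limit.) Therefore
$$\varepsilon T_m\ge\ln\frac{\mathcal P(b+\varepsilon\mathbf 1_{l>m})}{\mathcal P(b)}=\ln Z_m,$$
where the equality is the bialternant formula for $\mathsf e_{N-m}$. ∎

We now show that, for all $R\ge1$,
$$\frac1N\sum_{j\text{ bulk}}\ \sum_{|l-j|\ge R}\langle w_{jl}\rangle\le\frac{CLW}R.\tag{15}$$
Take $F(w)=w$ in (14), multiply by $\varphi(l-j)$ with $\varphi(t)=t/(t^2+R^2)$, and sum over $l$. Put $t=l-j$ and $s=m-j$. On the right, the coefficient of $\varepsilon^{-1}\langle w_{jm}\rangle$ is
$$\sum_{l\ne m}\frac{\varphi(t)}{t-s}=\frac{R^2}{s^2+R^2}\sum_{l\ne m}\frac1{t^2+R^2}-\varphi(s)\sum_{l\ne m}\varphi(t)-\varphi(s)\,\varepsilon h_m .$$
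The first term is at most $C/R$. So is the second, because $\varphi$ is odd and $j$ is in the bulk. The third is at most $C/R$ if $m$ is in the bulk, and is nonpositive otherwise. The right side is therefore at most $C/\varepsilon R$.

On the left, (13) and Young's inequality give
$$\varphi(t)(x_l-x_j+e_l)\ge\frac c\ell\,\frac{t^2}{t^2+R^2}-\frac{C\ell}{R^2}\,(d_l^2+d_j^2+e_l^2).$$
Sum over bulk $j$ and use that $(w_{jl})$ is doubly stochastic. By (13) and Lemma 3, the left side of (15) is at most
$$C\Big(\frac WR+\frac{\ell K/N+W^2}{R^2}\Big).$$
It is also at most one, and (15) follows.

### C. Methods: Delocalization

Fix $j$ and $\theta>0$, and put
$$J=\{k:|x_k-x_j|\le\theta/\varepsilon\},\qquad n=|J|,\qquad\nu_j=\sum_k\frac1{1+\varepsilon^2(x_k-x_j)^2}.$$

**Lemma 4.** *There is an absolute $c_0>0$ with the following property. For every spectrum, if $0<\delta\le1/4$, $\theta\le c_0\delta$ and $\theta^2\nu_j\le c_0\delta^2n$, then for all $q\ge1$, $t>0$ and $l$,*
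$$\langle I_q(j)\rangle\le C_qn^{1-q},\qquad\Big|\big\langle e^{-tnw_{jl}/\mu_l}\big\rangle-\frac1{1+t}\Big|\le C_t\Big(\delta+\frac1n\Big).$$

*Proof.* We may assume $n\ge2$. We first show that
$$\operatorname{osc}(x_J)\operatorname{osc}(\tilde B_J)\le\delta n\quad\text{with probability at least }1-2e^{-n}.\tag{16}$$
For a unit vector $u\in\mathbb C^J$ we have $\langle e^{\zeta u^\dagger\tilde Bu}\rangle=\mathcal I(x+\zeta uu^\dagger)/\mathcal I(x)$, where $\mathcal I$ is evaluated on the eigenvalues of its argument. Let $\zeta>0$. By Ky Fan's inequalities within the block, these eigenvalues are majorized by the vector obtained from $x$ by adding $\zeta$ to $x_{\max J}$. The function $\mathcal I$ is convex and symmetric, hence increasing under majorization. Put
$$\Gamma(y)=\frac{\varepsilon(N-1)}2\,y+\sum_kG(y-x_k).$$
Then (8), with $G\ge0$ and the convexity of $\Gamma$, gives $\ln\langle e^{\zeta u^\dagger\tilde Bu}\rangle\le\zeta\,\Gamma'(x_{\max J}+\zeta)$. The same holds for $\zeta<0$ with $\min J$.

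Within distance $2/\varepsilon$ of $x_j$ we have $\Gamma''\le C\varepsilon^2\nu_j$. Take $|\zeta|=64\theta/\delta\varepsilon$. For $c_0$ small,
$$\ln\big\langle e^{\zeta(u^\dagger\tilde Bu-\Gamma'(x_j))}\big\rangle\le C\nu_j\theta^2/\delta^2\le n .$$
Hence $|u^\dagger\tilde Bu-\Gamma'(x_j)|\le\varepsilon\delta n/8\theta$, except with probability $2e^{-7n}$. A $1/4$-net of the unit sphere has at most $81^n$ points and determines the norm of a Hermitian matrix up to a factor two. So $\operatorname{osc}(\tilde B_J)\le\varepsilon\delta n/2\theta$ with the required probability, which proves (16).

Condition now as in Sec. I, on the event (16), so that (5) holds. We can write $\psi_k(l)=\sqrt{\mu_l}\,\bar\omega_k$, where $\omega=\Omega^\dagger u$ for a fixed unit vector $u$. The component $\omega_j$ is 1-Lipschitz. It has mean zero, because the law is invariant under diagonal phases. By (5), $\langle w_{jl}^q\rangle\le C_q(\mu_l/n)^q$. Summing over $l$ gives the first bound.

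For the second, put $s=|\omega_j|^2$ and sum the dual of (4) over $k\in J\setminus\{j\}$:
$$\big\langle(n-1)F(s)-(1-s)F'(s)\big\rangle=\big\langle\mathcal Y\,\omega_jF(s)/s\big\rangle,\qquad\mathcal Y=\sum_{k\in J}\bar\omega_k(x_j-x_k)\tilde B_{kj}.$$
The function $\mathcal Y$ is cubic in $\Omega,\Omega^\dagger$ and is unchanged if a constant is subtracted from $\tilde B$. It is therefore $3\delta n$-Lipschitz. It has mean zero by the same phase symmetry, so (5) gives $\langle|\mathcal Y|\rangle\le C\delta\sqrt n$. Take $F(s)=1-e^{-tns}$, for which $F(s)/\sqrt s\le\sqrt{tn}$, and divide by $n$. ∎

This last step, like the proof of (c) below, is an instance of Stein's method; compare [18] for Haar measure.

### D. Methods: Proof of Theorem 2

*Part (b).* For $p<2$, take $R=1$ in (15) and note that $LW\to0$.

Let $p\ge2$. By (13), the pairs $(j,k)$ with $d_j+d_k\le c|k-j|/2\ell$ contribute at most $CNW$ to $\sum_{j\text{ bulk}}\nu_j$. The remaining pairs number at most $C\sum_k(1+\ell d_k)\le CN\ell$. Hence
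$$\nu_j\le W/\eta\quad\text{for all but }C\eta N\text{ bulk indices}.\tag{17}$$
Cut $[0,\xi_N]$ into cells of length $\theta/\varepsilon$. The cells with fewer than $\eta\theta W$ levels contain at most $C\eta N$ levels in total. So $n\ge\eta\theta W$ for all but $C\eta N$ bulk indices. Lemma 4 applies with $\delta=1/4$ and $\theta=c_0\eta^2/16$, and gives $\langle I_q(j)\rangle\le C_\eta W^{1-q}$ for $q\ge1$.

For $q\ge1$ the lower bound follows from (15) and Hölder's inequality, since with probability close to one half of the weight lies within $C_\eta W$ sites of $j$. For $q<1$ it follows from Jensen's inequality $I_q\ge I_2^{\,q-1}$.

For the upper bound when $q<1$, split the sites into dyadic shells around $j$. For every $p>1$, (15) and Hölder's inequality give
$$\frac1N\sum_{j\text{ bulk}}\langle I_q(j)\rangle\le CR_0^{1-q}+C\sum_{R=2^iR_0\le N}R^{1-2q}(LW)^q,\qquad R_0=\max(1,W).\tag{18}$$
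For $p\ge2$ and $q>1/2$ this is $O(W^{1-q})$. As $\kappa$ and $\eta$ are arbitrary, (b) follows.

*Part (c).* Put $u=\varepsilon(l-j)(x_l-x_j)w_{jl}$ and take $F=1-e^{-tu}$ in (14). This gives
$$\big|1-(1+t)\langle e^{-tu}\rangle\big|\le\frac{\langle|e_l|\rangle}{|x_l-x_j|}+t\,\big\langle|(l-j)(Hw_j)_l-1|\big\rangle .$$
For uniform $j$ and $l$, the ratio $(x_l-x_j)/(\xi_l-\xi_j)$ tends to one and $|\xi_l-\xi_j|$ diverges, in probability. The first term thus tends to zero in probability, by Lemma 3. For the second, write
$$(l-j)(Hw_j)_l-1=\sum_{m\ne l}w_{jm}\frac{m-j}{l-m}-w_{jl}.$$
By (15), its mean absolute value over $l$ and bulk $j$ is $O\big((1+LW\ln^2N)/N\big)\to0$. So the Laplace transform of $u$ tends to $1/(1+t)$.

*Part (a).* For $p\ge2$ and $q>1/2$, and for $p<2$ and $q\ge1$, the claim follows from (b). In the remaining cases (18) gives $I_q\le N^{-\tau(q)+o(1)}$. For the lower bound, $I_q\ge1$. Moreover, by (c), with probability tending to one at least half of the components of $\psi_j$ have $w_{jl}\ge N^{-\gamma-o(1)}$. Hence also $I_q\ge N^{1-\gamma q-o(1)}$. ∎

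### E. Methods: Proof of Theorem 3

We work on spectra for which the conclusion of Lemma 2 holds for all but $o(N)$ indices, which we call *good*. These spectra have probability tending to one.

*The errors $e_l$ are small.* Counting the exchanges of levels across $m$ gives
$$Z_m=\sum_r\mathsf e_r\big((z_k/z_m)_{k\le m}\big)\,\mathsf e_r\big((z_m/z_k)_{k>m}\big).$$
For good bulk $m$, the $i$-th largest variable of each family is at least $a_i=e^{-i/W_m-o(1)}$ for $i\le TW_m$. By Cauchy-Schwarz,
$$Z_m\ge\sum_r\mathsf e_r(a)^2\ge\frac{\prod_i(1+a_i)^2}{TW_m+1}.$$
Letting $T\to\infty$ after $N$, we get $\ln Z_m\ge(\pi^2/6-o(1))W_m$.

Sum over stretches of about $\ell$ consecutive good indices. On each, the mean gap is $(1+o(1))/\ell_m$. Since $\ln Z_m\ge0$ for the other indices and $\kappa$ is arbitrary,
$$\sum_m(x_{m+1}-x_m)\ln Z_m\ge\frac{\pi^2N}{6\varepsilon}-o(N).$$
This cancels the leading term in Lemma 3, so $\sum_l\langle e_l^2\rangle=o(N)$.

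*Part (a).* Norms are now those of $\mathbb C^N$. On $\mathbb Z$, the operator $H$ multiplies the wave $e^{-i\omega l}$ by $i(\pi-\omega)$, for $0<\omega<2\pi$. In particular $\|H\|\le\pi$.

Fix $t>0$ and put $u_l=e^{-itx_l}$, extended by zero. By Lemma 2,
$$\frac1N\sum_l\bar u_lu_{l+r}=\frac1N\sum_le^{-itr/\ell_l}+o(1),$$
uniformly for $|r|\le T\ell$. Test this against functions $\chi(\ell\omega)$ with $\chi\in C_c^\infty(0,\infty)$. It follows that all but a fraction $o(1)$ of the Fourier mass of $u$ lies at $0<\omega=o(1)$. Hence $\|(H-i\pi)u\|^2=o(N)$.

Put $\Pi=e^{-itX}$, $f_l=\Pi_{ll}$ and $\delta_l=f_l-e^{-\pi t/\varepsilon}u_l$. Identity (2) with $\Phi=\Pi_{lm}\bar\delta_l$ reads
$$(b_l-b_m)\langle X_{ml}\Pi_{lm}\bar\delta_l\rangle=\big\langle(f_l-f_m)\bar\delta_l-|\Pi_{lm}|^2\big\rangle .$$
Divide by $b_l-b_m$ and sum over all $l\ne m$. The last term cancels exactly, since the invariance of (1) under $X\mapsto X^T$ makes $\langle|\Pi_{lm}|^2\rangle$ symmetric. As $i\partial_tf_l=(\Pi X)_{ll}$, we obtain
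$$\sum_l\langle\bar\delta_l\,i\partial_t\delta_l\rangle=\sum_l\Big\langle\bar\delta_l\Big[x_l\delta_l+e_lf_l-\frac{(H\delta)_l}\varepsilon-\frac{e^{-\pi t/\varepsilon}}\varepsilon\big((H-i\pi)u\big)_l\Big]\Big\rangle .$$
Take imaginary parts, which removes the term in $x_l$, and use $|f_l|\le1$:
$$\partial_t\langle\|\delta\|^2\rangle\le\Big(\frac{2\pi}\varepsilon+2\Big)\langle\|\delta\|^2\rangle+\langle\|e\|^2\rangle+\varepsilon^{-2}\|(H-i\pi)u\|^2 .$$
Since $\delta=0$ at $t=0$, Gronwall's lemma and dominated convergence give $\langle\|\delta\|^2\rangle=o(N)$. Negative $t$ follows by conjugation.

*Part (b).* By (a), the measure $\sum_kw_{kl}\,\delta_{\varepsilon(x_k-x_l)}$ converges in probability to the Cauchy law $du/(u^2+\pi^2)$. The convergence is uniform over intervals, because the limit has no atoms. It holds also for $l=j+r$, whose law is asymptotically uniform.

Fix $\theta$. Lemma 2 gives $n=2\theta W_j(1+o(1))$ and $\varepsilon(x_l-x_j)=r/W_j+o(1)$. Therefore, in probability,
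$$\frac{\mu_l}n=\big(1+O(\theta)+o(1)\big)\frac{W_j}{r^2+\pi^2W_j^2}.$$
Given $\delta$ and $\eta$, the hypotheses of Lemma 4 hold for all small $\theta$ at the good bulk indices satisfying (17). So the Laplace transform of $nw_{jl}/\mu_l$ is within $C_t\delta+o(1)$ of $1/(1+t)$ at these indices. Let $N\to\infty$, and then send $\theta$, $\delta$, $\eta$ and $\kappa$ to zero, in this order. ∎
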